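# Multiple-Prediction-Powered Inference under Every Loss, and the Value of Sequential Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed budget can be spent on expensive labels, on cheap predictions, or on joint observations of both. Cowen-Breen et al. (2026) showed that their MultiPPI estimator spends it in a minimax optimal way when the covariance is known, the loss is squared error, and the allocation is fixed in advance. We remove the last two restrictions. First, we determine the minimax risk of fixed allocations for every nondecreasing loss, up to universal constant factors in the budget and the risk. The result is non-asymptotic, and its constants do not depend on the number of predictors. Second, we determine how much sequential allocation can save. For squared error it saves nothing. Over all losses, the largest possible saving in budget is a factor of order $d$, where $d$ is the largest number of variables that can be observed together.

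## 1 Introduction

The best way to divide a budget between human labels and automatic raters depends on what is asked of the final estimate. Sometimes a small mean-squared error is enough. Often one needs a guarantee that the error exceeds a tolerance $r$ with probability at most $\delta$. These two goals can call for very different purchases.

Formally, let $X=(X_1,\dots,X_k)$ have unknown mean $\mu$ and known covariance $\Sigma$. The target is $\theta^*=a^\top\mu$. One observation of the subvector $X_I$ costs $c_I$, and an allocation $n=(n_I)$ must satisfy $\sum_I n_Ic_I\le B$. The main theorem of Cowen-Breen et al. (2026) says that the best linear unbiased estimator on the best allocation, called MultiPPI, is minimax for squared error.

That theorem does not carry over to other losses. In an example with two variables, every estimator that uses MultiPPI's allocation has a failure probability that is at best polynomially small in $B$, although an exponentially small one is achievable (Proposition 4). The quantity that replaces the variance is

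$$
D_n(r)=\inf_{h\in\mathbb R^k:\ a^\top h=r}\ \sum_I n_I\log\bigl(1+h_I^\top\Sigma_I^{-1}h_I\bigr).\tag{1}
$$

Our contributions are the following.

- **Minimax risk for every loss.** The function $e^{-D_n(r)}$ describes the whole minimax tail, up to a universal factor in the budget (Theorem 1). There is no term depending on $k$ or on the number of subsets, and no lower bound on the sample sizes. Some slack in the budget is unavoidable (Proposition 5).
- **A new estimator.** The upper bound is attained by the value of a two-player game on a tree of reweighted linear estimators. At confidence $1-\delta$, its running time is polynomial in $k$, the sample size and $1/\delta$.
- **The value of sequential allocation.** For every loss, a fixed allocation with $O(d)$ times the budget matches the risk of every sequential procedure up to a constant factor. A budget factor of order $d$ is necessary (Theorem 3).

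## 2 Related work

The closest work is that of Cowen-Breen et al. (2026), who extend prediction-powered inference (Angelopoulos et al., 2023) to many predictors with different costs. Their linear estimator also appears in uncertainty quantification, as the multilevel best linear unbiased estimator (Schaden and Ullmann, 2020; Croci et al., 2023). Data-dependent sampling is studied by Angelopoulos et al. (2025), Dixon et al. (2025) and Brawand et al. (2026). All of these papers optimize a variance or a mean-squared error.

For a single variable of finite variance, deviations are well understood (Catoni, 2012; Devroye et al., 2016). Van Parys and Zwart (2026) show that the exact minimax error exponent is $\frac12\log(1+r^2/\sigma^2)$ per sample. Their result is sharper than ours when $k=1$, and it explains the logarithm in (1). El Hanchi et al. (2024) study minimax quantiles in linear regression.

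The quantity (1) has the form of a two-point testing bound. For linear functionals over convex classes, such bounds are attainable (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Without convexity they need not be (Compton and Valiant, 2025). The distributions with a given covariance do not form a convex class, and Proposition 5 shows that (1) can fail to be attainable on the allocation $n$ itself. Our upper bound shows that a constant number of repetitions always suffices.

Our proofs borrow several ideas. We use Catoni's influence function, and the Lepski-type intersection of intervals of Devroye et al. (2016). The diffuse Gaussian prior is used as in Cowen-Breen et al. (2026). Our moves adapt a covering of the upper tail of a weighted sum from work on Talagrand's conjectures (Talagrand, 2010; Frankston et al., 2022). The example for Theorem 3 combines the ideas of manipulation detection codes (Cramer et al., 2008) and of retransmission after an erasure (Forney, 1968).

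## 3 Preliminaries

Fix $\Sigma\succ0$, $a\ne0$, and a family $\mathcal I$ of nonempty subsets of $\{1,\dots,k\}$ that covers the support of $a$. Put $d=\max_{I\in\mathcal I}|I|$. The costs $c_I$ are nonnegative and nonzero. The costs and the budget may be vectors, in which case inequalities are read coordinatewise. An *allocation* is a vector $n\in\mathbb Z_{\ge0}^{\mathcal I}$, and it is *feasible* if $\sum_In_Ic_I\le B$.

Write $\Sigma_I$ for the principal submatrix on $I$, and $\Sigma_I^\dagger$ for its inverse padded with zeros to size $k\times k$. Put $\|h\|_I^2=h_I^\top\Sigma_I^{-1}h_I$. Let $\mathcal P_\Sigma$ be the set of distributions on $\mathbb R^k$ with covariance $\Sigma$.

**Definition 1.** An estimator is *budget-satisfying* if, for some feasible $n$, it is a measurable function of independent samples consisting of $n_I$ copies of $X_I$ for each $I$.

**Definition 2.** A *sequential procedure* has access to i.i.d. items $X^{(1)},X^{(2)},\dots$ and an independent random seed. It reveals coordinates of items one at a time. Each choice, the decision to stop, and the final estimate are measurable functions of the seed and the values revealed so far. At the end, the revealed coordinates of each item used must form a set in $\mathcal I$, and the resulting allocation must be feasible on every run.

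Definition 1 is that of Cowen-Breen et al. Definition 2 also allows pilot studies, and cascades that inspect a cheap prediction before buying a label for the same item.

A *loss* is a nondecreasing, left-continuous function $L:[0,\infty)\to[0,\infty)$ with $L(0)=0$. For any loss,

$$
\mathbb E\,L(|\hat\theta-\theta^*|)=\int_{[0,\infty)}\mathbb P(|\hat\theta-\theta^*|>r)\,\mathrm dL(r).\tag{2}
$$

Define the minimax risk

$$
\mathcal R_B(L)=\inf_{\hat\theta}\sup_{P\in\mathcal P_\Sigma}\mathbb E\,L(|\hat\theta-\theta^*|),
$$

where the infimum is over budget-satisfying estimators. Define $\mathcal R_B^{\rm seq}(L)$ in the same way over sequential procedures.

Let $V(n)=a^\top(\sum_In_I\Sigma_I^\dagger)^\dagger a$ if the sampled subsets cover the support of $a$, and $V(n)=\infty$ otherwise. Here the outer $\dagger$ is the pseudo-inverse. Let $\mathcal V_B$ be the minimum of $V(n)$ over feasible $n$. The theorem of Cowen-Breen et al. states that $\mathcal R_B(L)=\mathcal V_B$ for $L(x)=x^2$.

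## 4 Minimax inference under every loss

We ask two questions.

**Question 1.** *For a general loss, what is the minimax risk, and which allocation and estimator attain it?*

**Question 2.** *How much budget can be saved by choosing the allocation while looking at the data?*

The proofs of all results are in Appendix A.

### 4.1 Fixed allocations

#### 4.1.1 Minimax optimality

For $y\ge0$ and $\kappa\ge1$ we have $\log(1+\kappa y)\le\kappa\log(1+y)$. Hence the exponent (1) satisfies, for positive integers $q$,

$$
D_{qn}=qD_n,\qquad D_n(\kappa r)\le\kappa^2D_n(r).\tag{3}
$$

Define

$$
\mathcal W_B(L)=\min_{n\text{ feasible}}\int e^{-D_n(r)}\,\mathrm dL(r).
$$

**Theorem 1 (Minimax risk for every loss).** *Let $n$ be any allocation.*

*(a) Every estimator that uses the allocation $n$ satisfies, for every loss $L$,*

$$
\sup_{P\in\mathcal P_\Sigma}\mathbb E\,L(|\hat\theta-\theta^*|)\ \ge\ \frac12\int e^{-2D_n(r)}\,\mathrm dL(r).
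$$

*(b) There is an estimator that uses the allocation $28n$, depends only on $(n,a,\Sigma)$, and satisfies*

$$
\mathbb P(|\hat\theta-\theta^*|>r)\le3\,e^{-D_n(r)/2700}\qquad\text{for all }r\ge0
$$

*whenever $\operatorname{Cov}(X)\preceq\Sigma$.*

*Consequently, with $K=28\cdot2700$, for all $k,\Sigma,a,\mathcal I$, all costs and budgets, and every loss,*

$$
\tfrac12\,\mathcal W_{2B}(L)\ \le\ \mathcal R_B(L)\ \le\ 3\,\mathcal W_{B/K}(L).\tag{4}
$$

To compare this with the squared-error theorem, note that $\inf_{a^\top h=r}\sum_In_I\|h\|_I^2=r^2/V(n)$. It follows that

$$
\log\bigl(1+r^2/V(n)\bigr)\le D_n(r)\le r^2/V(n).
$$

For $L(x)=x^2$, integration gives $\mathcal W_{2B}\le\mathcal V_B\le\mathcal W_B$. Thus squared error sees only $V(n)$, whereas other losses see where $D_n$ lies between these two bounds.

The loss $\mathbf 1\{x>r\}$ gives the price of a confidence statement.

**Corollary 2 (Cost of confidence).** *Suppose that costs are scalar, $r>0$ and $0<\delta\le1/4$. Let*

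$$
\Gamma(r,\delta)=\min\Bigl\{\sum_In_Ic_I:\ n\in\mathbb Z_{\ge0}^{\mathcal I},\ D_n(r)\ge\log(1/\delta)\Bigr\}.
$$

*The least budget with $\mathcal R_B(\mathbf 1\{\cdot>r\})\le\delta$ lies between $\Gamma(r,\delta)/4$ and $2K\,\Gamma(r,\delta)$.*

#### 4.1.2 Procedure

We now construct the estimator of Theorem 1(b). Assume that $n$ covers the support of $a$, since otherwise $D_n=0$ and there is nothing to prove.

An outlier can ruin a linear estimator, and the natural response is to reweight away from it. Identifying all outliers would require estimating all of $\mu$, at a price that grows with $k$. Instead, we let two players argue about whether $\theta^*$ exceeds a threshold. Either player may pay to declare some observations noisy. With high probability, the player who is right can win using only true declarations.

**Step 1: Sample.** List the subsets of the allocation, with multiplicity, as $I_1,\dots,I_J$. Call $j\in\{1,\dots,J\}$ a *slot*. For each slot draw 28 independent copies $X^{j,0},\dots,X^{j,27}$ of $X_{I_j}$. Copies $1,\dots,27$ are its *pilots*.

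**Step 2: Build a tree of linear estimators.** Given inflation factors $\rho\in[1,\infty)^J$, put

$$
M=\sum_j\rho_j^{-1}\Sigma_{I_j}^\dagger,\qquad V=a^\top M^\dagger a,\qquad
\lambda_j=\rho_j^{-1}\Sigma_{I_j}^{-1}(M^\dagger a)_{I_j},\qquad
\sigma_j^2=\lambda_j^\top\Sigma_{I_j}\lambda_j .
$$

Since $a$ lies in the range of $M$,

$$
\sum_j\lambda_j^\top\mu_{I_j}=\theta^*,\qquad \sum_j\rho_j\sigma_j^2=V>0.\tag{5}
$$

Rank the slots in decreasing order of $\rho_j\sigma_j^2$, breaking ties by index. A *move* is a pair $(u,S)$, where $u\ge1$ is an integer and $S$ is a nonempty set of slots whose ranks are all at most $4^u|S|$. The move multiplies $\rho_j$ by $2^u$ for each $j\in S$. Its *price* is $u|S|$.

A *node* $v$ is a finite sequence of moves starting from $\rho=(1,\dots,1)$, with the ranks recomputed after each move. The root is the empty sequence. We write $|v|$ for the total price, so that $|v|=\sum_j\log_2\rho_j(v)$, and $V_v$ for the value of $V$ at $v$. The tree does not depend on the data.

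**Step 3: Evaluate the nodes.** Fix an integer $b\ge1$, and set

$$
r_b=\Bigl(\tfrac32\,b\max_{|v|\le2b}V_v\Bigr)^{1/2},\qquad s=b/r_b,\qquad
\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).
$$

At a node $v$, let $m_j$ be the median of $\lambda_j^\top X^{j,1},\dots,\lambda_j^\top X^{j,27}$, and put

$$
T_v=\sum_j\Bigl[m_j+s^{-1}\psi\bigl(s(\lambda_j^\top X^{j,0}-m_j)\bigr)\Bigr].
$$

**Step 4: Play the game.** For a threshold $x\in\mathbb R$, two players, Up and Down, start at the root. At node $v$, Down must make a move if $T_v\ge x$, and Up must make a move otherwise. The mover pays the price. A player loses as soon as their total payment exceeds $b$. The game lasts at most $2b+1$ moves, so exactly one player has a winning strategy. Define

$$
\hat\theta_b=\sup\{x:\text{Up has a winning strategy at threshold }x\}.
$$

**Step 5: Combine the levels.** Let $C_b=[\hat\theta_b-15r_b,\ \hat\theta_b+15r_b]$. Take the smallest $b$ for which $\bigcap_{b'\ge b}C_{b'}$ is nonempty, and let $\hat\theta$ be the midpoint of this intersection. If there is no such $b$, put $\hat\theta=0$.

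Step 5 is needed only to handle all confidence levels at once. By Lemma 9, $C_b$ already has coverage at least $1-e^{-b}/2$. By Lemma 6, it can be computed by backward induction in $2^{O(b)}\operatorname{poly}(J,k)$ operations.

### 4.2 Sequential allocations

**Theorem 3 (The value of sequential allocation).**

*(a) For $L(x)=x^2$, we have $\mathcal R_B^{\rm seq}(L)=\mathcal V_B$.*

*(b) For every loss,*

$$
\mathcal R_B^{\rm seq}(L)\ge\tfrac23\,\mathcal W_{2(d+3)B}(L),
\qquad\text{and hence}\qquad
\mathcal R_{2K(d+3)B}(L)\le\tfrac92\,\mathcal R^{\rm seq}_B(L).
$$

*(c) For every $d\ge8$ there are arbitrarily large scalar budgets $B$, and for each an instance with subsets of size at most $d$ and a loss $L(x)=\mathbf 1\{x>r\}$, such that*

$$
\mathcal R_B^{\rm seq}(L)\le3\,d^{-B/20}
\qquad\text{and}\qquad
\mathcal R_{dB/1000}(L)\ge\tfrac12\,d^{-B/40}.
$$

Part (a) is a routine extension of the argument of Cowen-Breen et al., included for contrast. Parts (b) and (c) show that the worst-case saving is $\Theta(d)$, however many predictors there are.

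The mechanism in (c) is the following. A randomly chosen subset of $d$ variables can be checked for internal consistency, and an outlier passes the check only with very small probability. A sequential procedure resamples just where the check fails. A fixed allocation must pay for spare samples everywhere.

## 5 Two examples

The first example shows that the allocation has to change with the loss. Replacing only the estimator is not enough.

**Proposition 4.** *Let $B\ge28$ be an integer, $k=2$ and $a=(1,0)$. Let $X_2$ and $X_1-X_2$ be uncorrelated, with variances $1$ and $1/(4B^2)$. Let $\mathcal I=\{\{1,2\},\{2\}\}$, with costs $1$ and $1/2$. Every estimator that uses MultiPPI's allocation has*

$$
\sup_{P\in\mathcal P_\Sigma}\mathbb P(|\hat\theta-\theta^*|>1)\ge\tfrac12(1+4B^2)^{-2},
$$

*whereas $\mathcal R_B(\mathbf 1\{\cdot>1\})\le3e^{-cB}$ for a universal $c>0$.*

The second example shows that the repetition in Theorem 1(b) cannot be dropped.

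**Proposition 5.** *Let $k\ge55$, let $\Sigma$ be the identity and $a=(1,\dots,1)$, and let $\mathcal I$ consist of the singletons. For $n=(1,\dots,1)$ we have $D_n(\sqrt{k\log k})\ge\frac16\log k$. Yet every estimator that uses $n$ has*

$$
\sup_{P\in\mathcal P_\Sigma}\mathbb P(|\hat\theta-\theta^*|>r)\ge\frac{k}{36r^2}\qquad\text{for all }r\ge\sqrt k.
$$

Taking $r=C\sqrt{k\log k}$ and $k\to\infty$ shows that no bound of the form $C\exp(-D_n(r/C)/C)$, with $C$ universal, holds on the allocation $n$ itself.

## 6 Conclusion

Under a known covariance, the exponent $D_n$ does for a general loss what the variance does for squared error. It determines the minimax risk and a near-optimal allocation, uniformly in the number of predictors. Sequential allocation is worth a factor of order $d$ in the worst case.

Our constants are large and have not been optimized, and we give no efficient algorithm for the minimization that defines $\mathcal W_B$. It remains open to determine the sequential risk of each individual instance more precisely than the factor $d$.

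## Appendix A: Proofs

Both lower bounds use the prior $\mu\sim\mathcal N(0,\tau^2\mathrm{Id})$ and the function

$$
F_{n,\tau}(r)=\sup_{a^\top h=r}\ e^{-2|h|^2/\tau^2}\prod_I(1+\|h\|_I^2)^{-n_I},
$$

where $|h|$ is the Euclidean norm. Writing $h=rh'$ with $a^\top h'=1$ shows that $F_{n,\tau}$ is a supremum of continuous functions of $r$, so it is measurable. It increases to $e^{-D_n(r)}$ as $\tau\uparrow\infty$. By monotone convergence,

$$
\int F_{n,\tau}\,\mathrm dL\ \uparrow\ \int e^{-D_n}\,\mathrm dL.\tag{6}
$$

### A.1 Proof of Theorem 1(a)

Let $X=\mu+G^{-1/2}Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $G$ is independent of $Z$ with density $ge^{-g}$ on $(0,\infty)$. Then $\mathbb E\,G^{-1}=1$, so $X$ has mean $\mu$ and covariance $\Sigma$. Also $\mathbb E\,e^{-yG}=(1+y)^{-2}$ for $y\ge0$.

List the sampled subsets as $I_1,\dots,I_J$, and let $G_j$ be the value of $G$ in sample $j$. Conditionally on the data and all the $G_j$, the target $\theta^*$ is Gaussian with variance

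$$
w=a^\top Q^{-1}a,\qquad Q=\tau^{-2}\mathrm{Id}+\sum_jG_j\Sigma_{I_j}^\dagger .
$$

For independent standard normal variables $\zeta,\zeta'$ and $x\ge0$,

$$
e^{-x^2}=\mathbb P(\zeta^2+\zeta'^2>2x^2)\le2\,\mathbb P(|\zeta|>x).
$$

Among intervals of length $2r$, the one centered at the mean has the most Gaussian mass. So the conditional probability that $|\hat\theta-\theta^*|>r$ is at least $\frac12e^{-r^2/w}$.

If $a^\top h=r$, then $r^2/w\le h^\top Qh$ by Cauchy–Schwarz. Averaging over the $G_j$ gives, under the prior,

$$
\mathbb P(|\hat\theta-\theta^*|>r)\ge\tfrac12\,e^{-|h|^2/\tau^2}\prod_j(1+\|h\|_{I_j}^2)^{-2}.
$$

Taking the supremum over $h$, this probability is at least $\frac12F_{2n,\tau}(r)$. The maximal risk is at least the Bayes risk, so (2), (3) and (6) finish the proof. ∎

### A.2 Proof of Theorem 1(b)

**Lemma 6 (The tree is small).** *We have $\sum_v32^{-|v|}\le5/2$. In particular, at most $\frac52\,2^{10b}$ nodes have $|v|\le2b$.*

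*Proof.* At any node, the number of moves with a given $u$ and with $|S|=p$ is at most $\binom{4^up}{p}\le(e4^u)^p$. So the sum of $32^{-\text{price}}$ over the moves at that node is at most

$$
\sum_{u\ge1}\sum_{p\ge1}(e8^{-u})^p\le\frac{e/7}{1-e/8}<\frac35 .
$$

Nodes consisting of $\ell$ moves therefore contribute at most $(3/5)^\ell$. Sum over $\ell\ge0$. ∎

At a node, let $e_j=m_j-\lambda_j^\top\mu_{I_j}$ be the error of the pilot median. Call a move $(u,S)$ at that node *true* if

$$
e_j^2>4\cdot2^u\rho_j\sigma_j^2\qquad\text{for all }j\in S.
$$

Call the node *clean* if no move at it is true. These notions depend on the data only through the pilots. If $\sigma_j=0$, then $\lambda_j=0$ and $e_j=0$.

**Lemma 7 (Clean nodes are accurate).** *Except with probability $0.4e^{-b}$, every clean node with $|v|\le2b$ satisfies $|T_v-\theta^*|\le15r_b$.*

*Proof.* Condition on the pilots, and fix a clean node with $|v|\le2b$. Number the slots by rank. Put $\pi_j=\rho_j\sigma_j^2$ and $\pi_{J+1}=0$, and let $A_u=\{j:e_j^2>4\cdot2^u\pi_j\}$.

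For every $p$ we have $|A_u\cap\{1,\dots,p\}|\le4^{-u}p$, since otherwise $u$ and this set would form a true move. Summation by parts and (5) give

$$
\sum_{j\in A_u}\pi_j=\sum_{p=1}^J(\pi_p-\pi_{p+1})\,|A_u\cap\{1,\dots,p\}|\le4^{-u}V_v.
$$

Moreover $e_j^2\le4\pi_j\bigl(2+\sum_{u\ge1}2^u\mathbf 1\{j\in A_u\}\bigr)$. Hence $\sum_je_j^2\le12V_v$, and

$$
\sum_j(\sigma_j^2+e_j^2)\le13V_v\le9r_b^2/b.
$$

The function $\psi$ satisfies $e^{\pm\psi(x)}\le1\pm x+x^2/2$, because $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Given the pilots, the variables $\lambda_j^\top X^{j,0}-m_j$ are independent, with means $-e_j$ and second moments at most $\sigma_j^2+e_j^2$. By (5),

$$
\mathbb E\bigl[e^{\pm s(T_v-\theta^*)}\,\big|\,\text{pilots}\bigr]
\le\prod_je^{\pm se_j}\Bigl(1\mp se_j+\tfrac{s^2}2(\sigma_j^2+e_j^2)\Bigr)
\le\exp\Bigl(\tfrac{s^2}2\sum_j(\sigma_j^2+e_j^2)\Bigr)\le e^{4.5b}.
$$

By Markov's inequality, $|T_v-\theta^*|>15r_b$ has conditional probability at most $2e^{-10.5b}$. By Lemma 6, a union bound over the nodes gives $5\cdot2^{10b}e^{-10.5b}\le0.4e^{-b}$. ∎

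A *marked node* is a node together with a chosen subset of its moves. Call it *fatal* if three conditions hold:

- its marked moves have total price more than $b$;
- its unmarked moves have total price at most $b$;
- each marked move is true at the node where it is made.

**Lemma 8 (True moves are rare).** *The probability that a fatal marked node exists is at most $0.1e^{-b}$.*

*Proof.* Fix a node, a slot $j$ and a number $g\ge0$. If $e_j^2>4\cdot2^g\sigma_j^2$, then at least 14 of the 27 pilot values deviate that much from their mean. By Chebyshev's inequality,

$$
\mathbb P(e_j^2>4\cdot2^g\sigma_j^2)\le\binom{27}{14}(4\cdot2^g)^{-14}\le2^{-14g}.\tag{7}
$$

Now fix a marked node $v$ with marked price $p_1\ge b+1$ and unmarked price $p_0\le b$. Let $g_j$ be the sum of $u$ over the marked moves $(u,S)$ with $j\in S$. Then $\sum_jg_j=p_1$.

For each $j$ with $g_j>0$, consider the last marked move $(u,S)$ with $j\in S$, and let $v_j$ be the node at which it is made. Then $2^u\rho_j(v_j)\ge2^{g_j}$. So this move can be true only if

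$$
e_j(v_j)^2>4\cdot2^{g_j}\sigma_j(v_j)^2 .
$$

The weight $\lambda_j(v_j)$ is deterministic, so this event depends only on the pilots of slot $j$. These events are therefore independent across $j$. By (7), the marked node is fatal with probability at most

$$
2^{-14p_1}=64^{-|v|}\,2^{6p_0-8p_1}\le64^{-|v|}\,2^{-2b-8}.
$$

A node has at most $2^{|v|}$ markings. By Lemma 6, the sum over all marked nodes is at most $\frac52\,2^{-2b-8}\le0.1e^{-b}$. ∎

**Lemma 9 (The game locates the target).** *We have $\mathbb P(\theta^*\notin C_b)\le e^{-b}/2$.*

*Proof.* The game consults $T_v$ only at the finitely many nodes with $|v|\le2b$. Up wins if $x$ is at most all of these values, and Down wins if $x$ exceeds them all. The winner depends only on the comparisons $T_v\ge x$. Thus $\hat\theta_b$ is one of the $T_v$, selected by their ordering, and is finite and measurable.

Work outside the exceptional events of Lemmas 7 and 8, and let $x<\theta^*-15r_b$. Whenever Up must move, we have $T_v<x$, so $v$ is not clean and a true move is available. Let Up always play a true move. If Up lost, the final node with Up's moves marked would be fatal. So this strategy wins.

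In the same way, Down has a winning strategy for every $x>\theta^*+15r_b$. Hence $|\hat\theta_b-\theta^*|\le15r_b$. ∎

**Lemma 10 (The exponent controls the radius).** *If $D_n(r)\ge3b$, then $r_b\le r$.*

*Proof.* Fix a node with $|v|\le2b$, and take $h=rM^\dagger a/V_v$. Then $a^\top h=r$ and $\sum_j\|h\|_{I_j}^2/\rho_j=r^2/V_v$. For $\rho\ge1$ and $y\ge0$ we have $1+y\le\rho(1+y/\rho)$, so $\log(1+y)\le\log\rho+y/\rho$. Therefore

$$
3b\le D_n(r)\le2b\log2+r^2/V_v .
$$

Since $3-2\log2>3/2$, this gives $\frac32bV_v\le r^2$. ∎

*Proof of Theorem 1(b).* By Lemma 9, except with probability $\frac12\sum_{b'\ge b}e^{-b'}\le e^{-b}$, the target lies in every $C_{b'}$ with $b'\ge b$. On that event Step 5 selects a level at most $b$. Then $\hat\theta$ and $\theta^*$ both lie in $C_b$, so $|\hat\theta-\theta^*|\le30r_b$.

Given $r$, take $b=\lfloor D_n(r/30)/3\rfloor$. If $b\ge1$, Lemma 10 gives $30r_b\le r$, and so $\mathbb P(|\hat\theta-\theta^*|>r)\le e^{-b}$. This bound is trivial if $b=0$. By (3),

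$$
e^{-b}\le e\cdot e^{-D_n(r/30)/3}\le3e^{-D_n(r)/2700}.\qquad∎
$$

### A.3 Proof of (4) and Corollary 2

If $n$ is feasible for $B$, then $2n$ is feasible for $2B$, so Theorem 1(a) gives the lower bound in (4). For the upper bound, let $n$ attain $\mathcal W_{B/K}(L)$ and apply Theorem 1(b) to $2700n$. The resulting estimator uses $Kn$, which is feasible for $B$, and has tail at most $3e^{-D_n(r)}$. Now use (2).

For the corollary, take $L=\mathbf 1\{\cdot>r\}$. If $\mathcal R_B(L)\le\delta\le1/4$, Theorem 1(a) gives a feasible $n$ with $2D_n(r)\ge\log\frac1{2\delta}\ge\frac12\log\frac1\delta$. Then $D_{4n}(r)\ge\log(1/\delta)$, so $\Gamma\le4B$. Conversely, doubling a minimizer for $\Gamma$ gives $\mathcal W_{2\Gamma}(L)\le\delta^2$. Hence $\mathcal R_{2K\Gamma}(L)\le3\delta^2\le\delta$. ∎

### A.4 Proof of Theorem 3(a) and (b)

Suppose that $X-\mu$ has a fixed positive density with marginals $f_I$, and fix the seed of a sequential procedure. Consider any finite sequence of queries; there are countably many. The event that the procedure makes exactly these queries and stops is determined by the values of the queried entries, through a rule that does not involve $\mu$. Thus, if the procedure ends by having seen values $x_j$ on subsets $I_j$, the posterior density is

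$$
g(\mu)\ \propto\ e^{-|\mu|^2/(2\tau^2)}\prod_jf_{I_j}(x_j-\mu_{I_j}).\tag{8}
$$

Let $n$ be the realized allocation. It is one of finitely many feasible allocations.

**Part (a).** Take Gaussian noise. By (8), the posterior variance of $\theta^*$ is $a^\top(\tau^{-2}\mathrm{Id}+\sum_In_I\Sigma_I^\dagger)^{-1}a$. The Bayes risk is at least the minimum of this expression over feasible $n$, which increases to $\mathcal V_B$ as $\tau\uparrow\infty$. MultiPPI attains $\mathcal V_B$.

**Part (b).** Take multivariate Student noise with three degrees of freedom and scale matrix $\Sigma/3$. Its covariance is $\Sigma$, and

$$
f_I(x)\propto(1+\|x\|_I^2)^{-(|I|+3)/2}.
$$

The parallelogram law and the AM–GM inequality give

$$
\sqrt{(1+\|x+2h\|_I^2)(1+\|x-2h\|_I^2)}\le1+\|x\|_I^2+4\|h\|_I^2\le(1+\|x\|_I^2)(1+\|h\|_I^2)^4 .
$$

Substituting into (8), for all $\mu$ and $h$,

$$
\sqrt{g(\mu+2h)\,g(\mu-2h)}\ge\gamma\,g(\mu),\qquad
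\gamma=e^{-2|h|^2/\tau^2}\prod_I(1+\|h\|_I^2)^{-2(d+3)n_I}\le1 .
$$

This holds on every run, so $h$ may be chosen after seeing $n$.

Let $a^\top h=r$ and $A=\{\mu:|a^\top\mu-\hat\theta|\le r\}$. The sets $A$, $A+2h$ and $A-2h$ are disjoint up to null sets. Writing $g$ also for the posterior measure,

$$
1-g(A)\ge\int_A\bigl[g(\mu+2h)+g(\mu-2h)\bigr]\,\mathrm d\mu\ge2\gamma\,g(A).
$$

Hence $1-g(A)\ge2\gamma/(1+2\gamma)\ge2\gamma/3$.

Take the supremum over $h$ and integrate in $r$. The posterior expected loss is at least $\frac23\int F_{2(d+3)n,\tau}\,\mathrm dL$. So the Bayes risk is at least the minimum of this quantity over feasible $n$. Letting $\tau\uparrow\infty$ and using (6) gives the first inequality of (b). The second follows from (4). ∎

### A.5 Proof of Theorem 3(c)

**The instance.** Fix an odd integer $t\ge d^3$. Put $B=5dt$ and $r=16d^3$, and choose $\eta>0$ with

$$
4\eta^2(d^3+2d^2t)\le d^{-dt}.
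$$

There are $d$ blocks of variables. Each block consists of a label $Y$ and proxies $X_{i,q}$, for $1\le i\le d$ and $0\le q\le d$. For $q\ge1$ put

$$
N_{i,q}=X_{i,q}-X_{i,0}-qY .
$$

Specify $\Sigma$ by requiring that all the variables $Y$, $X_{i,0}$ and $N_{i,q}$, over all blocks, be uncorrelated, with variances $d^{1-d}$, $1$ and $\eta^2$ respectively. This change of variables is invertible, so $\Sigma\succ0$. The target is the sum of the means of the $d$ labels.

Every permitted subset lies within one block, and is of one of two kinds:

- a *transversal* $\{X_{1,q_1},\dots,X_{d,q_d}\}$ with $q\in\{0,\dots,d\}^d$, at cost $1$;
- a *triple* $\{Y,X_{i,0},X_{i,q}\}$ with $q\ge1$, at cost $d$.

**Fixed allocations.** An allocation with budget $dB/1000$ spends at most $B/1000$ on some block. Let $h$ equal $r$ on the label of that block, $qr$ on each of its proxies $X_{i,q}$, and zero elsewhere. Then $a^\top h=r$, and subsets in other blocks contribute nothing to (1).

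A transversal has $\Sigma_I\succeq\mathrm{Id}$, so $1+\|h\|_I^2\le1+d^3r^2\le d^{12}$. On a triple in the chosen block, $h$ equals $(r,0,0)$ in the coordinates $(Y,X_{i,0},N_{i,q})$, so $1+\|h\|_I^2=1+r^2d^{d-1}\le d^{12d}$. In both cases $\log(1+\|h\|_I^2)\le12c_I\log d$.

Thus $2D_n(r)\le0.024\,B\log d$. Theorem 1(a) gives $\mathcal R_{dB/1000}(L)\ge\frac12d^{-B/40}$.

**The sequential procedure.** First sample each of the $d^3$ triples once, and record the observed value $\hat N_{i,q}$ of $N_{i,q}$. A *trial* in a block has three steps.

1. Draw $q_1,\dots,q_d$ independently and uniformly from $\{1,\dots,d\}$.
2. Observe $(X_{i,q_i})_i$ on a fresh item and $(X'_{i,0})_i$ on another fresh item. Put $Z_i=X_{i,q_i}-X'_{i,0}-\hat N_{i,q_i}$.
3. If the interval $\{x:\max_i|Z_i-q_ix|\le4d\}$ is nonempty, accept and record its midpoint. Otherwise reject.

Go through the blocks in order, running trials in each until $t$ have been accepted. Return the sum over blocks of the median of the recorded values. If this is not finished after $2dt$ trials in total, stop and return $0$. On every run the cost is at most $d^4+4dt\le B$.

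**Analysis of one trial.** Fix any $P\in\mathcal P_\Sigma$. In a trial, let $Y$, $X_{i,0}$ and $N_{i,q}$ refer to the first item, whether or not they are observed. Put $\Delta_i=X_{i,0}-X'_{i,0}$. Then

$$
Z_i=q_iY+\Delta_i+(N_{i,q_i}-\hat N_{i,q_i}).\tag{9}
$$

Let $E$ be the event that all the values $\hat N_{i,q}$, and all the values $N_{i,q_i}$ in the trials performed, lie within $1/2$ of their means. Each is selected independently of its item. So Chebyshev's inequality and the choice of $\eta$ give $\mathbb P(E^c)\le d^{-dt}$. On $E$, the last term of (9) is at most $1$ in absolute value.

Call a trial *noisy* if $\max_i|\Delta_i|>3d$. Each $\Delta_i$ has mean $0$ and variance $2$. Given the past, a trial is therefore noisy with probability at most $2/(9d)$. On $E$, a trial that is not noisy is accepted, because $x=Y$ passes the test.

Call a trial *misleading* if $|Y-\mathbb EY|>1$, or if there is a real $y$ with

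$$
|y|>15d^2\qquad\text{and}\qquad\max_i|\Delta_i-q_iy|\le5d.\tag{10}
$$

On $E$, a recorded value $x$ satisfies the second condition of (10) with $y=x-Y$, by (9). So an accepted trial that is not misleading records a value within $15d^2+1\le16d^2$ of $\mathbb EY$.

To bound the probability of (10), condition on the past, on both items and on $q_1$. Put $y_1=\Delta_1/q_1$. If (10) holds, then $|y-y_1|\le5d$, and therefore

$$
|y_1|>15d^2-5d\ge2(5d+5d^2),\qquad|\Delta_i-q_iy_1|\le5d+5d^2\quad\text{for all }i.
$$

For each $i\ge2$, at most one integer $q_i$ satisfies both inequalities. The variables $q_2,\dots,q_d$ are still independent and uniform, so (10) has probability at most $d^{1-d}$. Chebyshev's inequality gives the same bound for $|Y-\mathbb EY|>1$. Given the past, a trial is thus misleading with probability at most $2d^{1-d}$.

**Analysis of the whole run.** We use successive conditioning and a union bound over sets of trials. The probability of at least $dt$ noisy trials is at most

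$$
2^{2dt}\bigl(2/(9d)\bigr)^{dt}\le d^{-dt}.
$$

Put $\ell=(t+1)/2$. Since $d\ge8$, the probability of at least $\ell$ misleading trials is at most

$$
\binom{2dt}{\ell}(2d^{1-d})^\ell\le(8e\,d^{2-d})^\ell\le d^{-d\ell/2}\le d^{-dt/4}.
$$

Suppose that $E$ holds and neither of these two events occurs. Then every block collects $t$ accepted trials, and a majority of its recorded values lie within $16d^2$ of the mean of its label. So does their median, and the total error is at most $16d^3=r$. Hence

$$
\mathcal R_B^{\rm seq}(L)\le3d^{-dt/4}=3d^{-B/20}.\qquad∎
$$

### A.6 Proofs for Section 5

*Proof of Proposition 4.* With $n$ joint samples and $n'$ samples of $X_2$ alone, the best linear unbiased estimator has variance

$$
\frac1{4B^2n}+\frac1{n+n'},\qquad\text{where } n+n'\le2B-n .
$$

For $n=1$ the best value is $\frac1{4B^2}+\frac1{2B-1}$. This is less than $\frac1{2B-2}$, which is a lower bound for all $n\ge2$. So MultiPPI buys exactly one joint sample. Taking $h=(1,0)$ shows that its exponent at $r=1$ is at most $\log(1+4B^2)$, and Theorem 1(a) gives the first claim.

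The allocation consisting of $\lfloor B/28\rfloor$ joint samples has exponent $\lfloor B/28\rfloor\log(1+1/\Sigma_{11})\ge\lfloor B/28\rfloor\log(3/2)$ at $r=1$. Theorem 1(b) gives the second claim. ∎

*Proof of Proposition 5.* Let $\sum_ih_i=r$. Either the coordinates with $|h_i|>1$ or the remaining coordinates have absolute values summing to at least $r/2$. In the first case $\sum_i\log(1+h_i^2)\ge\log(1+r/2)$. In the second case the sum is at least $r^2\log2/(4k)$, by Cauchy–Schwarz and the bound $\log(1+y)\ge y\log2$ on $[0,1]$. For $r=\sqrt{k\log k}$ and $k\ge55$, both quantities are at least $\frac16\log k$.

Now let $r\ge\sqrt k$. Give $X-\mu$ independent coordinates that equal $\pm3r$ with probability $1/(18r^2)$ each, and $0$ otherwise. Its covariance is the identity. Let $y^j$ be the vector with $3r$ in position $j$ and zeros elsewhere. On the data $y^j$, the estimate cannot be within $r$ of both $0$ and $3r$.

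Suppose that for some $j$ it is not within $r$ of $3r$. Under $\mu=y^j$, the error probability is then at least $(1-1/(9r^2))^k\ge1/2$. Otherwise, under $\mu=0$ the estimator errs on all $k$ data vectors $y^j$. Their total probability is

$$
\frac k{18r^2}\Bigl(1-\frac1{9r^2}\Bigr)^{k-1}\ge\frac k{36r^2}.\qquad∎
$$
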